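# Optimal Unconstrained Dynamic Regret via Sorted Lags

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the unconstrained dynamic regret bounds of Zhang, Cutkosky and Paschalidis [ZCP23] can be improved. Their wavelet algorithm pays $\tilde O(\sqrt{P\bar S})$ for the motion of the comparator, where $P$ is its path length and $\bar S$ its variability. Up to a factor of two, these are the first and the last of the *lagged path lengths* $P_s=\sum_t\|u_{t+s}-u_t\|$. We show that the optimal price is determined by all of them, sorted in increasing order: it is $\Lambda=\max_k P_{(k)}/\sqrt k$.

Our lower bound holds at every comparator. Any regret bound that is monotone in the usual magnitude statistics and in the increment norms at all lags is at least a constant times $\|\bar u\|\sqrt T+\Lambda$. One polynomial time algorithm attains this quantity in every dimension. For comparators of polynomial scale, it loses a factor of $\log^{3/2}T$, which is unavoidable. Both wavelet bounds of [ZCP23] follow, and they are improved by factors as large as $\sqrt T$, up to logarithms. The algorithm is sparse coding over two-dimensional arithmetic progressions. Its dictionary has $O(T^3)$ features, and we prove that the exponent 3 is necessary.

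## 1 Introduction

A sequence can move a great deal and still be simple. Consider the indicator of daylight, recorded over many days. It switches twice a day, so its path length is large. It is not periodic either, since sunrise and sunset drift. Yet it nearly agrees with its value one minute ago, and also with its value one day ago. This paper determines what such agreements are worth to an online learner that is not told where to look for them.

We consider Online Convex Optimization on $\mathbb R^d$. In round $t$:

1. The learner predicts $x_t\in\mathbb R^d$.
2. The environment $\mathcal E$ reveals a convex loss $l_t$, which is 1-Lipschitz in the Euclidean norm.
3. The learner pays $l_t(x_t)$.

The *unconstrained dynamic regret* against a comparator $u=(u_1,\ldots,u_T)$ is
$$
\mathrm{Reg}_T(u):=\sup_{\mathcal E}\Big[\sum_{t=1}^T l_t(x_t)-\sum_{t=1}^T l_t(u_t)\Big].
$$
A Lipschitz constant $G$ would multiply all the regret bounds by $G$.

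Let $\bar u$ be the average of the comparator, $P$ its path length, and $K$ its number of switches. Let $\bar S=\sum_t\|u_t-\bar u\|$ and $\bar E=\sum_t\|u_t-\bar u\|^2$. The sparse coding framework of [ZCP23] runs one static learner for each feature of a dictionary and adds their predictions. With Haar wavelets, it guarantees
$$
\mathrm{Reg}_T(u)\le \tilde O\Big(\|\bar u\|\sqrt T+\min\Big\{\sqrt{P\bar S},\sqrt{K\bar E}\Big\}\Big).\tag{1}
$$
Its authors leave the optimality of Eq.(1) open. They point out that an answer has to compare upper and lower bounds as *functions* of the comparator. It is not clear in advance that a best function exists, since algorithms designed for different temporal patterns have incomparable guarantees.

Our starting point is that $P$ and $\bar S$ are two values of one statistic. Extend the comparator by $u_t=\bar u$ outside $[1:T]$, and define
$$
P_s:=\sum_{t\in\mathbb Z}\|u_{t+s}-u_t\|,\qquad s\ge1.
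$$
Then $P\le P_1\le 2P$ and $P_T=2\bar S$. The path length bound in Eq.(1) uses these two lags and ignores the others. To use them all, sort $P_1,\ldots,P_T$ into $P_{(1)}\le\cdots\le P_{(T)}$, and set
$$
\Lambda(u):=\max_{1\le k\le T}\frac{P_{(k)}}{\sqrt k},\qquad \Gamma(u):=\|\bar u\|\sqrt T+\Lambda(u).\tag{2}
$$
Sorting records how many lags are good and forgets which ones they are. We show that this is all the information that matters, up to logarithmic factors.

### 1.1 Contribution

We prove three results.

1. **A lower bound at every comparator.** Fix any $u$ and any algorithm. There is a comparator $v$ that is at least as regular as $u$, at every lag and in every $L_\alpha$ norm, with $\mathrm{Reg}_T(v)\ge2^{-14}\Gamma(u)$ (Theorem 1). The algorithm may depend on $u$.

2. **A matching algorithm.** One algorithm, given no information on $u$, guarantees
$$
\mathrm{Reg}_T(u)\le \varepsilon+O\Big(\Gamma\log T\sqrt{\log(T+\Gamma/\varepsilon)}\Big)
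$$
for a chosen $\varepsilon>0$ (Theorem 3). The logarithms are sharp: the minimax regret over $\{u:\Gamma(u)\le R\}$ is $\Theta(R\log^{3/2}T)$ (Theorem 2). The main step is a combinatorial lemma. If the balls of a translation invariant metric on $\mathbb Z$ grow at least quadratically, then they contain two-dimensional progressions of quadratic size.

3. **The necessary dictionary size.** Our algorithm uses $O(T^3)$ features. With any fixed dictionary of $T^{3-\delta}$ features, the algorithm of [ZCP23] loses a polynomial factor (Theorem 4). This holds for its actual regret as well as for its regret bound.

| Algorithm | Regret bound | Example 1 | Example 2, $u_t=(-1)^t$ | Time per round |
|---|---|---|---|---|
| [JC22] | $\sqrt{(M+P)S}$ | $T^{3/4}$ | $T$ | $d$ |
| [ZCP23], Haar | $\lVert\bar u\rVert\sqrt T+\sqrt{P\bar S}$ | $T^{3/4}$ | $T$ | $d$ |
| [ZCP23], Haar | $\lVert\bar u\rVert\sqrt T+\sqrt{K\bar E}$ | $T^{3/4}$ | $T$ | $d$ |
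| This paper | $\lVert\bar u\rVert\sqrt T+\Lambda$ | $\sqrt T$ | $\sqrt T$ | $dT^2$ |

*Table 1: Comparison, omitting logarithmic factors. Here $M=\max_t\|u_t\|$ and $S=\sum_t\|u_t\|$. The last regret bound is never larger than the others by more than a constant factor. The alternating sequence is also covered by the Fourier dictionary of [ZCP23].*

### 1.2 Related work

**Unconstrained dynamic regret.** On bounded domains, path length bounds were developed in [Zin03, ZLZ18]. The unconstrained case was treated in [JC22] and refined in [ZCP23]. Jacobsen and Orabona [JO24] give a frontier of upper and lower bounds indexed by a weighted Euclidean norm on the sequence space. Their Haar instance depends on a locally smoothed squared path length. For worst case gradients, $\Gamma$ is at most that bound too (Appendix A). The kernel reduction of [JROC25] recovers the path length rate without restarts. In both frameworks the norm is chosen in advance. Recent works add movement costs [QJEZ26], gradient variation [ZJCZ26] and bandit feedback [RJCV26]. They refine other aspects of the problem and measure the comparator's motion by path length or switches.

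**Periodicity and total variation.** Unknown exact periods have been studied for bandits [CWW20] and variational inequalities [HSG24]. Given a period $p$, one can fold time into rows of length $p$. Then $P_1$ and $P_p$ essentially become the two directional variations of an image. Wavelet approximation and denoising of such images are well understood [CDPX99, HR16]. Here the good lags are unknown, and they need not form a grid. Without sorting, $\max_sP_s/\sqrt s$ is a discrete version of the classical Besov seminorm $B^{1/2}_{1,\infty}$.

**Techniques.** Testing a comparator dependent bound against random signs is standard [FRS15], as are lower bounds built from disjoint bumps [Tsy09]. Passing from volume growth to functional inequalities by averaging translates is the method of Coulhon and Saloff-Coste [CS93]. Our combinatorial lemma uses rank reduction for improper progressions, an idea from the study of iterated sumsets [SV06, TV08]. Related inverse theorems describe sets whose growth is bounded *above* [Tao15, TT16]. Our hypothesis bounds growth from below, and we need rank two with one constant across all scales. We give a direct proof.

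### 1.3 Notation

We write $[a:b]$ for an interval of integers and $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$. For a finitely supported $f:\mathbb Z\to\mathbb R^d$, let $\|f\|_\alpha$ be the $\ell_\alpha$ norm of the sequence $(\|f_t\|)_t$, and let $(\Delta_sf)_t=f_{t+s}-f_t$. The indicator of a set $Q$ is $\mathbf 1_Q$. The letters $C$ and $\kappa$ denote positive absolute constants, which may change between occurrences. Throughout, $T\ge2$.

## 2 The general lower bound

This section specifies a class of regret bounds and shows that $\Gamma$ lies below all of them, up to a constant.

### 2.1 Setting

Let $w_t=u_t-\bar u$ on $[1:T]$, and $w_t=0$ elsewhere. For $s\ge1$ and $\alpha\in[1,\infty]$, define
$$
P_{s,\alpha}:=\|\Delta_sw\|_\alpha.
$$
Thus $P_{s,1}=P_s$, while $P_{s,2}^2$ is the unnormalized variogram of the comparator.

**Definition 1.** We write $v\preceq u$ if each of the statistics
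$$
\|\bar u\|,\quad M,\quad P,\quad S,\quad \bar S,\quad E,\quad \bar E,\quad P_{s,\alpha}\ \ (s\ge1,\ 1\le\alpha\le\infty)
$$
is no larger for $v$ than for $u$. Here $E=\sum_t\|u_t\|^2$. A function $B$ of the comparator is *monotone* if $v\preceq u$ implies $B(v)\le B(u)$.

Every nondecreasing function of these statistics is monotone. This includes the path length bounds in Table 1, bounds tailored to a particular set of lags, and $\Gamma$ itself. The number of switches is not in the list, but the switching bound is compared with $\Gamma$ directly in the next proposition.

**Proposition 1.** For every comparator,
$$
\Lambda\le2\sqrt{P\bar S},\qquad \Lambda\le4\sqrt{K\bar E},\qquad \Lambda\le2\min_{p\ge1}\sqrt{P_p\,(P_1+\bar S/p)}.
$$
If $T$ is a power of two, then also $\Lambda\le\sqrt8\sum_{j,l}\|\hat u^{(j,l)}\|$, where $\hat u^{(j,l)}\in\mathbb R^d$ are the orthonormal Haar coefficients of $w$.

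The third inequality shows the simplest kind of gain. When $P_1\ge\bar S/p$, the variability in $\sqrt{P\bar S}$ can be replaced by the path length at lag $p$.

### 2.2 Main result

**Theorem 1 (Pointwise lower bound).** For every $d$, every $u\in\mathbb R^{dT}$ and every algorithm, there is $v\preceq u$ such that
$$
\mathrm{Reg}_T(v)\ge2^{-14}\,\Gamma(u).
$$
Consequently, if an algorithm guarantees $\mathrm{Reg}_T\le B$ for a monotone $B$, then $B(u)\ge2^{-14}\Gamma(u)$ for every $u$.

On some comparators the regret must be larger by a logarithmic factor.

**Theorem 2 (Logarithmic factor).** For all sufficiently large $T$, every $R>0$ and every algorithm, there is $u$ with $\Gamma(u)\le R$ and $\mathrm{Reg}_T(u)\ge\kappa R\log^{3/2}T$.

Both proofs use oblivious linear losses, so they also apply to the expected regret of randomized algorithms.

**Proof sketch.** The comparator defines a metric on time, in which two rounds at lag $s$ have distance $P_s$. Let $k$ attain the maximum in Eq.(2), and let $r=P_{(k)}$. An open ball of radius $r$ has fewer than $2k$ points. Because $k$ is a maximizer, a closed ball of radius $r/16$ still has $\Omega(k)$ points. We can therefore place $\Omega(T/k)$ disjoint Lipschitz bumps of height $\Theta(r/T)$. Each correlates with random gradients by $\Omega(r\sqrt k/T)$, and the total is $\Omega(r/\sqrt k)$. For Theorem 2, we select one favorable Haar wavelet at each of $\Theta(\log T)$ scales.

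## 3 The progression algorithm

Theorem 1 allows a different algorithm for each $u$. We now match it with a single one.

### 3.1 Two-dimensional progressions

A *progression* is a set
$$
\{ia+jb:\ 0\le i<L_1,\ 0\le j<L_2\},
$$
where $a,b,L_1,L_2$ are positive integers. It is *proper* if these $L_1L_2$ sums are distinct. We allow $L_1$ or $L_2$ to equal one. For instance, $a=1$ and $b=p$ describe the same time window in several consecutive periods of length $p$.

Let $\mathcal A_T$ consist of the sets $\{0,a,\ldots,(L-1)a\}\subset[0:T-1]$ with $L\in\{1,2,4,\ldots\}$. Our dictionary $\mathcal Q_T$ consists of the nonempty sets
$$
(z+A+A')\cap[1:T],\qquad z\in\mathbb Z,\quad A,A'\in\mathcal A_T,\quad |A+A'|=|A||A'|,
$$
indexed by $(z,A,A')$.

For each $L\ge2$, there are at most $2(T-1)/L$ choices of $a$. Hence $|\mathcal A_T|\le2T$ and $\sum_{A\in\mathcal A_T}|A|\le2T\log_2T$. There are at most $3T$ relevant offsets $z$. Therefore $|\mathcal Q_T|\le12T^3$, and each round belongs to at most $4T^2\log_2^2T$ of the sets.

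The static subroutine is the Krichevsky–Trofimov learner of [OP16]. With a hyperparameter $\varepsilon'>0$, it takes $O(d)$ time per round. For all $n$, all gradients of norm at most one, and all $y\in\mathbb R^d$, its outputs $y_i$ satisfy
$$
\sum_{i=1}^n\langle g_i,y_i-y\rangle\le\varepsilon'+\|y\|\sqrt{n\log\big(1+24n^2\|y\|^2/\varepsilon'^2\big)}.\tag{3}
$$

**Algorithm 1** (the framework of [ZCP23] on $\mathcal Q_T$). For every $Q\in\mathcal Q_T$, initialize a static learner with $\varepsilon'=\varepsilon/(12T^3)$. In round $t$:

1. Query the learners with $t\in Q$, and predict the sum $x_t$ of their outputs.
2. Observe $g_t\in\partial l_t(x_t)$, and send it to these learners.

**Computation.** Each round takes $O(dT^2\log^2T)$ time. If $T$ is unknown, we restart on blocks of lengths $2^{2^m}$, $m\ge0$, using the hyperparameter $\varepsilon2^{-m-1}$ on block $m$. This anytime version takes $O(dT^4\log^2T)$ time per round.

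### 3.2 Main result

**Theorem 3 (Sorted lag bound).** For every $d$, $\varepsilon>0$ and $u\in\mathbb R^{dT}$, Algorithm 1 and its anytime version guarantee
$$
\mathrm{Reg}_T(u)\le\varepsilon+C\,\Gamma(u)\log T\sqrt{\log\big(T+\Gamma(u)/\varepsilon\big)}.
$$

By Theorem 1, this is the pointwise smallest monotone regret bound, up to the additive $\varepsilon$ and the logarithmic factors. Taking $\varepsilon=R$ and using Theorem 2 gives
$$
\inf_{\text{algorithm}}\ \sup_{\Gamma(u)\le R}\mathrm{Reg}_T(u)=\Theta\big(R\log^{3/2}T\big).
$$
The fixed choice $\varepsilon=1$ attains this rate simultaneously for $1\le R\le T^{O(1)}$.

The following examples are verified in Appendix C.4.

**Example 1 (Daylight).** Let $T=n^2$, divided into $n$ days of $n$ rounds. Each day, $u_t=1$ on an interval of length between $n/4$ and $3n/4$, and $u_t=0$ otherwise. Each endpoint moves by at most one round from one day to the next. Both bounds in Eq.(1) are of order $T^{3/4}$. Replacing $P$ by the best single $P_p$ does not help. In contrast, $\Gamma=O(\sqrt T)$, so our algorithm attains the static rate without knowing the length of a day.

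**Example 2 (Sinusoids).** For $u_t=\cos(\omega t+\varphi)$, we have $\Gamma\le16\sqrt T$, uniformly in $\omega$ and $\varphi$. For $u_t=(-1)^t$, both bounds in Eq.(1) are linear in $T$. This gain of $\sqrt T$ over the path length bound is the largest possible, since $\Lambda\ge2\bar S/\sqrt T$ and $P\le2\bar S$.

Our analysis bounds the regret through a norm on comparators, so guarantees add under superposition. By Proposition 1 and Example 2, the one dictionary $\mathcal Q_T$ thus recovers both the Haar and the Fourier sparsity bounds of [ZCP23], up to logarithms.

Those two dictionaries have only $T$ features each. The next theorem shows that the larger size is necessary.

**Theorem 4 (Dictionary size).** Let $d=1$. Fix any $N$ nonzero features $h_1,\ldots,h_N\in[-1,1]^T$, and suppose that
$$
\rho:=\Big(\frac{T^3}{N\log T}\Big)^{1/34}
$$
exceeds a sufficiently large absolute constant. Then there is $u$ with $1\le\Gamma(u)\le CT^{10}$ such that:

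1. Every decomposition $u=z^{(0)}+\sum_nz^{(n)}$ with $z^{(n)}\in\mathrm{span}(h_n)$ satisfies
$$
\|z^{(0)}\|_1+\sum_{n=1}^N\|z^{(n)}\|_2\ge\kappa\rho\,\Gamma(u).
$$
2. Algorithm 2 of [ZCP23], run on these features with any $\varepsilon\in(0,1]$, has $\mathrm{Reg}_T(u)\ge\kappa\rho\,\Gamma(u)$.

The quantity in the first part is the one appearing in the general regret bound [ZCP23, Theorem 1]. There are only $O(T^2\log T)$ ordinary arithmetic progressions in $[1:T]$. So they do not suffice, even together with the Haar and Fourier dictionaries.

**Proof sketch.** At least $4^j$ lags satisfy $P_s\le2^j\Lambda$. Averaging $w$ over them changes it by at most $2^j\Lambda$ in $\ell_1$. The averaging kernel has $\ell_2$ norm at most $2^{-j}$. Thus each scale would cost $O(\Lambda)$ if the translates of this kernel were in the dictionary.

The difficulty is that the set of good lags is unknown and may have high additive dimension. Lemma 1 replaces it by a two-dimensional progression of comparable size and radius. Dilating such a progression gives exactly quadratic growth, until it overlaps itself and collapses to one dimension. Losing a constant at each collapse could accumulate to a power of $T$. We avoid this by adjoining *two* new generators at a time. The resulting stretch of cubic growth pays for the next collapse.

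For Theorem 4, there are nearly $T^3$ small square progressions, and a single feature can correlate with only a few of them.

## 4 Conclusion

Among regret bounds that are monotone in magnitudes and increments, there is a best one up to logarithms, and it depends on the increments only through the sorted lagged path lengths. Sparse coding attains it, and the required dictionary size has exponent three.

Several questions remain.

- Theorem 4 concerns sparse coding with a fixed dictionary. Can a different algorithm attain Theorem 3 in polylogarithmic time per round?
- We have not optimized the exponent $1/34$. What is the exact tradeoff between dictionary size and regret?
- Theorem 1 does not restrict bounds based on other statistics, such as $K$ or higher order differences. Does a pointwise best bound still exist when these are added?

# Appendix

**Organization.** Appendix A relates the comparator statistics and proves Proposition 1. Appendix B proves Theorems 1 and 2. Appendix C proves Theorem 3 and verifies the examples. Appendix D proves Theorem 4.

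## A List of comparator statistics

| Name | Notation | Definition |
|---|---|---|
| Maximum, norm sum, energy | $M,\ S,\ E$ | $\lVert u\rVert_\infty,\ \lVert u\rVert_1,\ \lVert u\rVert_2^2$, over $[1:T]$ |
| First and second order variability | $\bar S,\ \bar E$ | $\lVert w\rVert_1,\ \lVert w\rVert_2^2$ |
| Path length | $P$ | $\sum_{t=1}^{T-1}\lVert u_{t+1}-u_t\rVert$ |
| Number of switches | $K$ | $\sum_{t=1}^{T-1}\mathbf 1[u_{t+1}\ne u_t]$ |
| Lagged path length | $P_s$ | $\lVert\Delta_sw\rVert_1$ |

For any $w$ supported on $[1:T]$, the function $\gamma(s):=\|\Delta_sw\|_1$ is even and subadditive on $\mathbb Z$, with $\gamma(0)=0$. Moreover, $\gamma(s)\le2\|w\|_1$, with equality when $|s|\ge T$. Since $\gamma(ns)\le n\gamma(s)$, every positive integer $n$ satisfies
$$
n\gamma(s)<2\|w\|_1\quad\Longrightarrow\quad n|s|\le T-1.\tag{4}
$$

Now let $w$ be the centered comparator. For $k\le T$, we have $P_{(k)}\le r$ if and only if at least $k$ positive integers satisfy $\gamma(s)\le r$. Also, $\Lambda\sqrt T\ge P_{(T)}=2\bar S$. It follows that
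$$
\big|\{s\ge1:\gamma(s)\le\Lambda\sqrt k\}\big|\ge k\qquad\text{for every integer }k\ge1.\tag{5}
$$

The triangle inequality gives $\bar S\le2S$. It also gives
$$
\|w_1\|+\|w_T\|\le\frac1T\sum_{t=1}^T\big(\|u_1-u_t\|+\|u_t-u_T\|\big)\le P,
$$
so $P\le P_1\le2P$.

**Proof of Proposition 1.** Assume $w\ne0$, since otherwise $\Lambda=0$. As $P_{(k)}\le\max_{s\le k}P_s$, we have
$$
\Lambda\le\sup_{s\ge1}P_s/\sqrt s.\tag{6}
$$
The first inequality follows from $P_s\le\min\{2sP,2\bar S\}\le2\sqrt{sP\bar S}$.

For the second, $w$ switches at most $K+2\le3K$ times on $\mathbb Z$. Thus $\Delta_sw$ has at most $3Ks$ nonzero entries, and
$$
P_s\le\sqrt{3Ks}\,\|\Delta_sw\|_2\le\sqrt{12sK\bar E}.
$$

For the third, fix $k\le T$ and $0<r<P_{(k)}$. At most $k$ nonnegative integers satisfy $\gamma(s)\le r$. They include the distinct integers $i+jp$ with
$$
0\le i\le\min\{p-1,\ r/(2P_1)\},\qquad 0\le j\le r/(2P_p).
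$$
Hence $k\ge\min\{p,r/(2P_1)\}\cdot r/(2P_p)$. Using $r\le2\bar S$, we obtain
$$
r^2/k\le\max\{2rP_p/p,\ 4P_1P_p\}\le4P_p(P_1+\bar S/p).
$$
Let $r$ increase to $P_{(k)}$ and maximize over $k$.

Finally, the normalized Haar wavelet $\tilde h^{(j,l)}$ equals $2^{-j/2}$ and $-2^{-j/2}$ on the two halves of the $l$-th dyadic interval of length $2^j$. Therefore
$$
\|\Delta_s\tilde h^{(j,l)}\|_1\le2^{-j/2}\min\{4s,2^{j+1}\}\le\sqrt{8s}.\tag{7}
$$
Apply this to $w=\sum_{j,l}\hat u^{(j,l)}\tilde h^{(j,l)}$ and use Eq.(6). ∎

By Cauchy–Schwarz, the last part implies
$$
\Gamma\le C\sqrt{T\log T}\Big(\|\bar u\|^2+\sum_{j,l}2^{-j}\|\hat u^{(j,l)}\|^2\Big)^{1/2}.
$$
Up to logarithms, the right side is the Haar bound of [JO24] for gradients of unit norm.

## B Detail on the lower bound

Fix a unit vector $\mathbf e$, and let $l_t(x)=\sigma_t\langle\mathbf e,x\rangle$ with independent uniform signs $\sigma_t$. The learner's expected total loss is zero. Identify a scalar sequence $v$ with the comparator $(v_t\mathbf e)_t$. Then every finite set $\mathcal V$ of scalar sequences satisfies
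$$
\max_{v\in\mathcal V}\mathrm{Reg}_T(v)\ge\mathbb E\max_{v\in\mathcal V}\langle-\sigma,v\rangle.\tag{8}
$$
We also use Khintchine's inequality, $\mathbb E|\langle\sigma,f\rangle|\ge\|f\|_2/\sqrt2$.

### B.1 Proof of Theorem 1

The two constant comparators $\pm\bar u$ are both $\preceq u$, by Jensen's inequality. Taking $\mathbf e$ parallel to $\bar u$ in Eq.(8), one of them has regret at least $\|\bar u\|\sqrt{T/2}$. It therefore suffices to find $v\preceq u$ with regret at least $2^{-13}\Lambda$.

Assume $\Lambda>0$. Choose $k$ attaining the maximum in Eq.(2), and let $r=P_{(k)}=\Lambda\sqrt k\le2\bar S$.

**Step 1: one bump.** Define $\phi(t)=\max\{r/8-\gamma(t),0\}$ on $\mathbb Z$. Subadditivity gives $|\phi(t+s)-\phi(t)|\le\gamma(s)$. By Eq.(4), $\phi$ is supported on $[-m:m]$, where $m=\lfloor(T-1)/8\rfloor$.

By Eq.(5), at least $\lfloor k/256\rfloor$ positive integers satisfy $\gamma(t)\le r/16$. So does $t=0$. Hence $\phi\ge r/16$ on at least $k/256$ points, and
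$$
\|\phi\|_2\ge r\sqrt k/256.
$$

**Step 2: many disjoint bumps.** The interval $I=[m+1:T-m]$ has at least $3T/4$ points. Its endpoints differ by at least $3(T-1)/4\ge T/4$. By Eq.(4), the value of $\gamma$ at their difference is at least $r/4$.

Choose a maximal set $Z\subset I$ that contains both endpoints and satisfies $\gamma(z-z')\ge r/4$ for distinct $z,z'\in Z$. By maximality, each $t\in I$ has $\gamma(t-z)<r/4$ for some $z\in Z$. At most $2k-1$ integers satisfy $\gamma(s)<r$. Therefore $|Z|\ge3T/(8k)$.

The translates $\phi(\cdot-z)$, $z\in Z$, have disjoint supports inside $[1:T]$. Since $|Z|\ge2$, we can form $n\ge|Z|/3\ge T/(8k)$ disjoint pairs $(z_i,z_i')$ from $Z$. Define
$$
\psi_i=\phi(\cdot-z_i)-\phi(\cdot-z_i'),\qquad
\mathcal V=\Big\{\frac1{4T}\sum_{i=1}^n\xi_i\psi_i:\ \xi\in\{-1,1\}^n\Big\}.
$$

**Step 3: every $v\in\mathcal V$ satisfies $v\preceq u$.** Statistics without an argument refer to $u$. We have $\bar v=0$ and
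$$
|v_t|\le\frac r{32T}\le\frac{\bar S}{16T}\le\frac{\min\{S,\bar S\}}T.
$$
Since $S\le TM$, $S^2\le TE$ and $\bar S^2\le T\bar E$, this handles $M,S,\bar S,E$ and $\bar E$.

At most two translates of $\phi$ contribute to any increment. Hence $|v_{t+s}-v_t|\le P_s/(2T)$ for all $t\in\mathbb Z$. In particular, $P(v)\le P_1/2\le P$. Both $\Delta_sv$ and $\Delta_sw$ have at most $2T$ nonzero entries, so Hölder's inequality gives
$$
\|\Delta_sv\|_\alpha\le(2T)^{1/\alpha-1}\|\Delta_sw\|_1\le\|\Delta_sw\|_\alpha.
$$

**Step 4: the regret.** By Eq.(8), Khintchine's inequality and $\|\psi_i\|_2=\sqrt2\|\phi\|_2$,
$$
\max_{v\in\mathcal V}\mathrm{Reg}_T(v)\ge\frac1{4T}\sum_{i=1}^n\mathbb E|\langle\sigma,\psi_i\rangle|
\ge\frac1{4T}\cdot\frac T{8k}\cdot\frac{r\sqrt k}{256}=2^{-13}\Lambda.\qquad∎
$$

### B.2 Proof of Theorem 2

Let $m=\lfloor\log_2T\rfloor$, and use the Haar wavelets on $[1:2^m]$. Let $\mathcal V$ consist of the sequences
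$$
v=\frac R{20}\sum_{m/3\le j\le2m/3}\xi_j\,\tilde h^{(j,l_j)},
$$
with one sign $\xi_j$ and one location $l_j$ for each scale. Each has mean zero. Splitting the sum at $2^j=2s$ gives
$$
\sum_{j\ge1}2^{-j/2}\min\{4s,2^{j+1}\}\le\frac{4\sqrt{2s}}{1-2^{-1/2}}\le20\sqrt s.
$$
By Eq.(6) and Eq.(7), $\Gamma(v)\le R$.

Fix a scale $j$ in this range. The variables $X_{j,l}=\langle\sigma,\tilde h^{(j,l)}\rangle$ are independent as $l$ varies, and there are at least $2^{m/3}$ of them. Each is a normalized sum of at least $2^{m/3}$ signs. By the Berry–Esseen theorem,
$$
\Pr[X_{j,l}>\sqrt m/3]\ge\Pr[\mathcal N(0,1)>\sqrt m/3]-2^{-m/6}.
$$
The Gaussian tail is $e^{-(1+o(1))m/18}$, so the right side is at least $2^{-m/6}$ for large $m$. Thus some $X_{j,l}$ exceeds $\sqrt m/3$ with probability at least $1/2$, and $\mathbb E\max_l|X_{j,l}|\ge\sqrt m/6$. Now Eq.(8) gives
$$
\max_{v\in\mathcal V}\mathrm{Reg}_T(v)\ge\frac R{20}\sum_{m/3\le j\le2m/3}\mathbb E\max_l|X_{j,l}|\ge\kappa Rm^{3/2}.\qquad∎
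$$

## C Detail on the progression algorithm

### C.1 Quadratic growth yields progressions

**Lemma 1.** There is an absolute constant $C_0\ge1$ with the following property. Let $\gamma:\mathbb Z\to[0,\infty)$ be even and subadditive, with $\gamma(0)=0$. Suppose that for every integer $k\ge1$, at least $k$ positive integers satisfy $\gamma(s)\le\sqrt k$. Then for every real $x\ge1$, there is a proper progression $Q$ with
$$
|Q|\ge x^2,\qquad\max_{s\in Q}\gamma(s)\le C_0x.
$$

**Proof.** Set $q=72$, $D=\sqrt{5q^3}$ and $C_0=12D$. Call a pair of positive integers $(a,L)$ *cheap* if $\gamma(ia)\le D\sqrt L$ for all integers $|i|\le L$. The hypothesis with $k=1$ gives a cheap pair with $L=1$.

Given a cheap pair $(a,L)$, we will construct a cheap pair $(a',L')$ with $L'>L$, and prove the conclusion for all $x\in[\sqrt L,\sqrt{L'}]$. Iterating proves the lemma. Write $r=D\sqrt L$.

**Step 1: two new generators.** At least $5q^3L$ positive integers satisfy $\gamma(s)\le r$. Among them, choose $b$ outside
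$$
\{ia/j:\ 1\le i\le qL,\ 1\le j\le q\},
$$
a set of at most $q^2L$ numbers. Then choose $c$ among them, outside
$$
\{(ia+jb)/k:\ |i|\le qL,\ |j|\le q,\ 1\le k\le q\}.
$$
This set is symmetric and has at most $9q^3L$ elements. Fewer than $5q^3L$ of them are positive, so $c$ exists.

On $\mathbb R^3$, define a linear form and a norm by
$$
\pi(y)=y_1a+y_2b+y_3c,\qquad\nu(y)=\max\{|y_1|/L,\ |y_2|,\ |y_3|\}.
$$
An integer of absolute value at most $mL$ is a sum of $m$ integers of absolute value at most $L$. Hence, for every positive integer $m$,
$$
y\in\mathbb Z^3,\quad\nu(y)\le m\quad\Longrightarrow\quad\gamma(\pi(y))\le3mr.\tag{9}
$$

A *relation* is a nonzero $y\in\mathbb Z^3$ with $\pi(y)=0$. By the choice of $b$ and $c$, every relation has $\nu(y)>q$. Let $\lambda$ be the least integer such that two linearly independent relations have norm at most $\lambda$. It exists because $(b,-a,0)$ and $(c,0,-a)$ are relations. Put $\ell=\lambda-1$. Then $\ell\ge q$, and all relations of norm at most $\ell$ are parallel.

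**Step 2: the length of the next pair.** Let
$$
Y=[0:\ell L]\times[0:\ell]\times[0:\ell],\qquad a'=\gcd(a,b,c),\qquad L'=\frac{\ell(La+b+c)}{a'}.
$$
Two distinct points of $Y$ with the same image under $\pi$ differ by a relation of norm at most $\ell$. So each fiber of $\pi$ in $Y$ lies on a line. Its $\nu$-diameter is at most $\ell$, and its points are more than $q$ apart. It therefore has at most $1+\ell/q\le2\ell/q$ points.

Since $|Y|>\ell L\lambda^2$, we obtain $|\pi(Y)|>qL\lambda^2/2=36L\lambda^2$. On the other hand, $\pi(Y)\subset\{0,a',\ldots,L'a'\}$. Hence
$$
L'\ge36L\lambda^2.\tag{10}
$$

**Step 3: the next pair is cheap.** Fix an integer $n$ with $|n|\le L'$. The real vector $y^*=(n/L')(\ell L,\ell,\ell)$ satisfies $\pi(y^*)=na'$ and $\nu(y^*)\le\ell$. By Bézout's identity, some $y^0\in\mathbb Z^3$ also satisfies $\pi(y^0)=na'$.

Take independent relations $y',y''$ of norm at most $\lambda$. They span $\ker\pi$ over $\mathbb R$, so $y^*=y^0+\beta'y'+\beta''y''$ for some reals $\beta',\beta''$. Round both coefficients to nearest integers. This gives $y\in\mathbb Z^3$ with $\pi(y)=na'$ and $\nu(y)\le\ell+\lambda\le2\lambda$. By Eq.(9) and Eq.(10),
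$$
\gamma(na')\le6\lambda D\sqrt L\le D\sqrt{L'}.\tag{11}
$$
Thus $(a',L')$ is cheap.

**Step 4: the intermediate scales.** Suppose first that $\sqrt L\le x\le\ell\sqrt L$. Let $m=\lceil x/\sqrt L\rceil\le\ell$, and consider
$$
\{ia+jb:\ 0\le i\le mL,\ 0\le j\le m\},\qquad\{ia+kc:\ 0\le i\le mL,\ 0\le k\le m\}.
$$
If both were improper, there would be relations $(i,j,0)$ and $(i',0,k)$ of norm at most $\ell$, with $j\ne0$ and $k\ne0$. These are not parallel, which is a contradiction. So one of the two progressions is proper. It has at least $m^2L\ge x^2$ points, and Eq.(9) bounds $\gamma$ on it by $3mr\le6Dx$.

Suppose instead that $\ell\sqrt L\le x\le\sqrt{L'}$. Take $Q=\{0,a',\ldots,L'a'\}$. It has more than $x^2$ points. Since $\lambda\le2\ell$, the first inequality of Eq.(11) bounds $\gamma$ on it by $12Dx$. ∎

### C.2 Approximation by progressions

For a sequence $f$, define
$$
\|f\|_{\mathcal Q_T}:=\min\Big\{\sum_{Q\in\mathcal Q_T}\|y_Q\|\sqrt{|Q|}:\ y_Q\in\mathbb R^d,\ \ f=\sum_Qy_Q\mathbf 1_Q\text{ on }[1:T]\Big\}.
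$$
The dictionary contains all singletons, so this is a norm of the restriction of $f$ to $[1:T]$.

**Lemma 2.** Let $w:\mathbb Z\to\mathbb R^d$ be supported on $[1:T]$, not necessarily with mean zero. Suppose that for every integer $k\ge1$, at least $k$ positive integers satisfy $\|\Delta_sw\|_1\le R\sqrt k$. Then $\|w\|_{\mathcal Q_T}\le CR\log T$.

**Proof.** Let $\gamma(s)=\|\Delta_sw\|_1$. Any $T$ distinct positive integers include one that is at least $T$. The hypothesis with $k=T$ therefore gives $2\|w\|_1\le R\sqrt T$. We may assume $w\ne0$, so $R>0$.

For $j\ge1$, apply Lemma 1 to $\gamma/R$ with $x=2^{j+1}$, and round both side lengths down to powers of two. With $C_1=2C_0$, this gives a proper progression $Q_j$ such that
$$
|Q_j|\ge4^j,\qquad\max_{s\in Q_j}\gamma(s)\le C_1R2^j.
$$
The set $Q_0=\{0\}$ satisfies the same inequalities for $j=0$.

Let $J\ge0$ be the least integer with $C_1R2^J\ge\|w\|_1$. Then $J\le\log_2T$. For $1\le j\le J$, we have $\gamma<2\|w\|_1$ on $Q_j$, so $Q_j\subset[0:T-1]$ by Eq.(4). Hence, for all $j\le J$, every nonempty set $(z+Q_j)\cap[1:T]$ belongs to $\mathcal Q_T$.

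Let $\mu_j=\mathbf 1_{Q_j}/|Q_j|$. For every finitely supported $f$, the identity $\mu_j*f=|Q_j|^{-1}\sum_zf_z\mathbf 1_{z+Q_j}$ gives
$$
\|\mu_j*f\|_{\mathcal Q_T}\le2^{-j}\|f\|_1,\qquad j\le J.
$$
Averaging the triangle inequality over $Q_j$ gives
$$
\|w-\mu_j*w\|_1\le C_1R2^j.
$$
Convolutions commute and $\mu_0*w=w$. Therefore
$$
w=\mu_J*w+\sum_{j=0}^{J-1}\Big[\mu_j*(w-\mu_{j+1}*w)-\mu_{j+1}*(w-\mu_j*w)\Big].
$$
Applying the two estimates to each term, we conclude that
$$
\|w\|_{\mathcal Q_T}\le2^{-J}\|w\|_1+J\Big(2+\frac12\Big)C_1R\le C_1R\Big(1+\frac52\log_2T\Big).\qquad∎
$$

### C.3 Proof of Theorem 3

**Known horizon.** Write $u=\bar u\mathbf 1_{[1:T]}+w$. By Eq.(5), Lemma 2 applies to $w$ with $R=\Lambda$. For any interval $I\subset[1:T]$,
$$
\|\Delta_s(\bar u\mathbf 1_I)\|_1\le2\|\bar u\|\min\{s,T\}\le2\|\bar u\|\sqrt{sT}.\tag{12}
$$
So Lemma 2 also applies to the constant part, with $R=2\|\bar u\|\sqrt T$. Thus $U:=\|u\|_{\mathcal Q_T}\le C\Gamma\log T$.

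Take a representation $u=\sum_Qy_Q\mathbf 1_Q$ attaining $U$, and note that $\|y_Q\|\le U$. Let $y_{Q,t}$ be the output of learner $Q$ in round $t$. By convexity and Eq.(3),
$$
\sum_{t=1}^T\big(l_t(x_t)-l_t(u_t)\big)\le\sum_Q\sum_{t\in Q}\langle g_t,y_{Q,t}-y_Q\rangle
\le\varepsilon+U\sqrt{\log\big(1+CT^8U^2/\varepsilon^2\big)}.\tag{13}
$$
Substituting the bound on $U$ proves the claim.

**Unknown horizon.** For every interval $I$ and every $s\ge1$,
$$
\|\Delta_s(w\mathbf 1_I)\|_1\le\|\Delta_sw\|_1.\tag{14}
$$
To see this, consider one residue class modulo $s$ that meets $I$. Increments inside $I$ are unchanged. The new jump from zero to the first retained value is at most the original variation before that value. Likewise, the final jump to zero is at most the original variation after the last retained value.

Let $I_m$ be the part of block $m$ inside $[1:T]$, and let $T_m=2^{2^m}$. Pad the last block with zero losses and zero comparators. On block $m$, the comparator is $\bar u\mathbf 1_{I_m}+w\mathbf 1_{I_m}$. Shift the block to $[1:T_m]$. By Eq.(5), Eq.(12), Eq.(14) and Lemma 2, the comparator's $\mathcal Q_{T_m}$ norm is at most $C\Gamma\log T_m$.

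Every block that has started satisfies $T_m\le T^2$. By Eq.(13), its regret is at most
$$
\varepsilon2^{-m-1}+C\Gamma\log T_m\sqrt{\log(T+\Gamma/\varepsilon)}.
$$
The numbers $\log T_m$ double from one block to the next, so their sum is at most $4\log T$. Summing over blocks completes the proof. ∎

### C.4 Quantitative examples

**Daylight.** We have $\bar u\in[1/4,3/4]$, so $1/4\le|w_t|\le1$ on $[1:T]$. Hence $S,\bar S,\bar E=\Theta(T)$. Also $n\le P=K\le2n$, so the earlier bounds in Table 1 are $\Theta(T^{3/4})$.

Every lag has $P_p\ge n/16$. For $p\le n/4$, each day contains a pair of rounds at lag $p$ with different values. For larger $p$, the boundary terms alone contribute at least $\min\{p,T\}/4$. Thus $\min_p\sqrt{P_p\bar S}=\Omega(T^{3/4})$.

Consecutive days differ in at most two positions, and lag $n$ has $2n$ boundary terms. Hence $P_n\le4n$. Since $P_1\le4n$ and $\bar S/n\le n$, Proposition 1 gives $\Lambda\le9\sqrt T$.

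**Sinusoids.** Bounding the interior and boundary terms separately gives
$$
P_s\le T\,\mathrm{dist}(\omega s,2\pi\mathbb Z)+4s.
$$
Fix $k\le T$, and let $n=\lceil\sqrt{T/k}\rceil$. Divide the circle into $n$ equal arcs. Among the integers $s\in[0:nk]$, some $k+1$ have $\omega s$ in the same arc. Subtracting the smallest from the others gives $k$ positive lags with
$$
P_s\le2\pi T/n+4nk\le15\sqrt{Tk}.
$$
Thus $\Lambda\le15\sqrt T$ and $\Gamma\le16\sqrt T$. For $u_t=(-1)^t$, each of $P,K,S,\bar S,\bar E$ is $\Theta(T)$.

## D Detail on the dictionary size

We first find a square progression on which every given vector has little mass.

**Lemma 3.** Let $f_1,\ldots,f_m\in\mathbb R^T$ have Euclidean norm at most one, with $m\ge1$. Let $L\ge2$ be an integer with $1728\,mL^{17}\le T^3$. Then there is $Q\subset[1:T]$ such that
$$
|Q|=L^2,\qquad\Gamma(\mathbf 1_Q)\le7L,\qquad\sum_{t\in Q}|f_n(t)|\le2\sqrt L\quad\text{for all }n.
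$$

**Proof.** Let $B=\lfloor T/(3L)\rfloor$. The hypothesis gives $B\ge T/(6L)$ and $B\ge2L^2$. For $a,b\in[1:B]$ and $z\in[1:LB]$, consider
$$
Q=\{z+ia+jb:\ 0\le i,j<L\}\subset[1:T].
$$
These sums are distinct unless $ia=jb$ for some $1\le i,j<L$. This excludes at most $L^2B\le B^2/2$ pairs $(a,b)$. The number of remaining triples $(z,a,b)$ is at least
$$
LB^3/2\ge T^3/(432L^2)\ge4mL^{15}.
$$

Let $H_n=\{t:|f_n(t)|>L^{-3/2}\}$, so that $|H_n|\le L^3$. A line contains at most $L$ points of $[0:L-1]^2$. Hence, if $|Q\cap H_n|>L$, then three noncollinear index pairs $(i,j)$ are mapped into $H_n$. These pairs and their three images determine $(z,a,b)$. So at most $m\cdot L^6\cdot L^9$ triples have $|Q\cap H_n|>L$ for some $n$.

Choose a remaining triple for which this never happens. Using Cauchy–Schwarz on $Q\cap H_n$, we get
$$
\sum_{t\in Q}|f_n(t)|\le\sqrt L+L^2\cdot L^{-3/2}=2\sqrt L.
$$

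It remains to bound $\Gamma$ for $u=\mathbf 1_Q$. We have $\bar u=L^2/T$, so $\bar u\sqrt T\le L$ and $\bar S\le2L^2$. Since $w=\mathbf 1_Q-\bar u\mathbf 1_{[1:T]}$, we have $P_a\le2L+2a\bar u\le3L$. Likewise, $P_b\le3L$.

For $k<L^2$, the sums $ia+jb$ with $0\le i,j\le\lfloor\sqrt k\rfloor$ include at least $k$ distinct positive lags. Each has $P_s\le6L\sqrt k$. For $k\ge L^2$, we have $P_{(k)}\le2\bar S\le4L\sqrt k$. Hence $\Lambda\le6L$. ∎

**Proof of Theorem 4.** For $0\le t\le T$, define $V_{t,n}=1+\sum_{\tau\le t}h_n(\tau)^2$. We apply Lemma 3 to the following vectors, for every $n$:

- The normalized feature $h_n/\|h_n\|_2$.
- For each $i\in[0:\lceil\log_2(T+1)\rceil]$, the vector $2^{-i/2}h_n\mathbf 1_{[1:t]}$, where $t$ is the largest index with $V_{t,n}\le2^i$.

There are $O(N\log T)$ of them, each of norm at most one. The largest $L$ allowed by the lemma satisfies $L\ge\kappa\rho^2$. Since $\rho$ is large, we have $L\ge8$ and $N\le T^3$. Take the resulting set $Q$, and let
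$$
u=\beta\mathbf 1_Q,\qquad\beta=64e^8T^9.
$$
Then $1\le\beta L^2/\sqrt T\le\Gamma(u)\le7\beta L\le CT^{10}$.

**Part 1.** Taking the inner product of any decomposition with $\mathbf 1_Q$ gives
$$
\beta L^2\le2\sqrt L\Big(\|z^{(0)}\|_1+\sum_n\|z^{(n)}\|_2\Big).
$$
The parenthesis is therefore at least $\beta L^{3/2}/2\ge\sqrt L\,\Gamma(u)/14$.

**Part 2.** Let $l_t(x)=g_tx$, where the $g_t\in\{-1,1\}$ are independent and $\mathbb Eg_t=-L^{-1/2}\mathbf 1_Q(t)$. Set $\theta_{t,n}=\sum_{\tau\le t}g_\tau h_n(\tau)$.

Algorithm 2 of [ZCP23] predicts $x_{t+1}=\sum_nh_n(t+1)\hat x_{t+1,n}$. With $\theta=\theta_{t,n}$ and $V=V_{t,n}$, its FreeGrad subroutine outputs
$$
\hat x_{t+1,n}=-\frac\varepsilon N\cdot\frac{\theta\,(2V+|\theta|)}{2(V+|\theta|)^2\sqrt V}\exp\Big(\frac{\theta^2}{2V+2|\theta|}\Big).
$$
In particular, $|\hat x_{t+1,n}|\le N^{-1}\exp(\theta^2/(2V))$.

Given $t$ and $n$, choose $i$ with $V_{t,n}\le2^i<2V_{t,n}$. The conclusion of Lemma 3 for the corresponding prefix gives
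$$
|\mathbb E\theta_{t,n}|\le L^{-1/2}\cdot2\sqrt L\cdot2^{i/2}\le\sqrt{8V_{t,n}}.
$$
By Hoeffding's inequality and a union bound, with probability at least $3/4$,
$$
|\theta_{t,n}-\mathbb E\theta_{t,n}|\le\sqrt{2V_{t,n}\log(8NT)}\qquad\text{for all }t,n.
$$
On this event, $\theta_{t,n}^2/(2V_{t,n})\le8+2\log(8NT)$. Consequently $|x_t|\le e^8(8NT)^2$ in every round, and the learner's total loss is at least $-\beta$.

The sum $-\sum_{t\in Q}g_t$ has mean $L^{3/2}$. By Hoeffding's inequality, it is at least $L^{3/2}/2$ with probability at least $1-e^{-L/8}>1/2$. So some loss sequence satisfies both events. It yields
$$
\mathrm{Reg}_T(u)\ge\beta\big(L^{3/2}/2-1\big)\ge\beta L^{3/2}/4\ge\sqrt L\,\Gamma(u)/28.
$$
Since $\sqrt L\ge\kappa\rho$, both parts follow. ∎
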